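# GLAudio Hears Only log³ n Notes of a Random Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** In GLAudio, each vertex listens to a solution of the discrete wave equation, and what it can learn is governed by its receptive field. We ask how much of this field is audible when listening time and precision are polynomial in the number $n$ of vertices. At the end of a path, all $n$ dimensions can be heard. On a uniformly random tree, we prove that the answer is $\Theta(\log^3 n)$, although the exact receptive field has dimension at least of order $\sqrt n$. The upper bound holds at all vertices and for all decoders with polynomial Lipschitz constant. We also show that the sensitivity between two vertices follows an inverse-square law in their distance, up to logarithmic factors.

## 1 Introduction

Over-squashing is the loss of information from distant vertices in a graph neural network (Alon & Yahav, 2021). It is usually measured by the derivative of one vertex's output with respect to another vertex's feature (Topping et al., 2022). Oscillatory propagation is a natural remedy, since it need not dissipate (Rusch et al., 2022), and recent analyses show that the influence it carries does not die out in time (Van Looy et al., 2026). GLAudio (Sulser et al., 2024) isolates this mechanism. It propagates the features by the linear wave equation and passes the whole signal at a vertex to a sequence model. Its authors describe the learnable functions through a receptive field, and their experiments on molecules leave open whether over-squashing is mitigated.

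Random trees are a basic model of sparse, irregular graphs, and diffusion on them is well understood. A region of radius $\ell$ has volume about $\ell^2$ and relaxation time about $\ell^3$ (Barlow & Kumagai, 2006; Croydon & Hambly, 2008). Their vibrations, the "fractons" of Alexander & Orbach (1982), have long been expected to be localized. Related rigorous results concern finitely supported adjacency eigenvectors (Bhamidi et al., 2012), the canopy tree with a random potential (Aizenman & Warzel, 2006), and radial random trees (Damanik et al., 2020). These results do not determine how many independent measurements of the features a vertex receives, and we know of no earlier estimate of that number for waves on random trees.

**Contribution.** We determine this number up to a constant factor. The upper bound requires control of all frequencies at once, down to those whose wavelength is the diameter of the tree. For the lower bound, we find $c\log^3 n$ modes that are polynomially separated and reach the listener with polynomial amplitude, although the only randomness is the discrete shape of the tree. The heat equation delivers $O(\log^2 n)$ measurements on every connected graph. On almost every tree, waves therefore carry more information than heat, but only polylogarithmically more.

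## 2 The Audible Part of the Receptive Field

### 2.1 Listening with Finite Precision

Let $L$ be the combinatorial Laplacian of a connected graph on $n$ vertices, and let $x\in\mathbb R^n$ be the features. The signal at $v$ is
$$X_v(t)=\langle a_v(t),x\rangle,\qquad a_v(t)=\cos(tL^{1/2})e_v .$$

**Definition 2.1.** The *audible dimension* $r_v(T,\varepsilon)$ is the least dimension of a subspace $W\subseteq\mathbb R^n$ such that $\operatorname{dist}(a_v(t),W)\le\varepsilon$ for all $0\le t\le T$.

For $\varepsilon=0$ and $T>0$, the optimal space is $\operatorname{span}\{L^ke_v:k\ge0\}$. If the spectrum is simple, this is the span of the receptive field $\mathcal R_v$ of Sulser et al. Its dimension always exceeds the largest distance from $v$.

### 2.2 A Random Tree Has log³ n Audible Dimensions

Let $\mathcal T_n$ be uniform among the trees on $\{1,\dots,n\}$. Its diameter is of order $\sqrt n$. Throughout, $\kappa>0$ is fixed, $n$ is large, and the constants $c,C>0$ may depend on $\kappa$. For $f:\mathbb R\to\mathbb R$, let $\|f\|_{\rm Lip}$ be the sum of $\sup|f|$ and the Lipschitz constant of $f$.

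**Theorem 2.2.** *With probability at least $1-1/n$, every vertex $v$ of $\mathcal T_n$ has a subspace $W_v$ of dimension at most $C\log^3 n$ such that*
$$\operatorname{dist}(f(L)e_v,W_v)\le n^{-\kappa}\qquad\text{whenever }\|f\|_{\rm Lip}\le n^\kappa .$$

The filter $\cos(t\sqrt\lambda)$, extended by $1$ to $\lambda<0$, has norm at most $1+t^2/2$. Applying the theorem with $2\kappa$ gives $r_v(n^\kappa,n^{-\kappa})\le C\log^3 n$ for all $v$. This is sharp for every $\kappa$.

**Theorem 2.3.** *With probability $1-o(1)$, all but $o(n)$ vertices of $\mathcal T_n$ satisfy $r_v(n^\kappa,n^{-\kappa})\ge c\log^3 n$.*

The exponent arises as follows. A mode with eigenvalue about $\ell^{-3}$ occupies about $\ell^2$ vertices and stays audible up to distance $\ell\log n$. The ball of that radius has about $\ell^2\log^2 n$ vertices, so it contains about $\log^2 n$ such modes. There are about $\log n$ scales $\ell$. Appendices B and C contain the proofs.

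### 2.3 Expressivity of GLAudio on Random Trees

The implemented encoder computes $X^{i+1}=2X^i-X^{i-1}-h^2LX^i$ from $X^{-1}=X^0=x$. Call a model *admissible* if

- it uses $N\le n^\kappa$ steps,
- its step size satisfies the stability condition $h^2\|L\|\le4$, and
- its output $y_v$ is an $n^\kappa$-Lipschitz function of $(X_v^1,\dots,X_v^N)$ in the maximum norm.

The decoder may have any size and may depend on the tree and on $v$.

**Corollary 2.4.** *Let $\kappa\ge1$. With probability at least $1-1/n$, every $v$ has an orthogonal projection $P_v$ of rank at most $C\log^3 n$ such that all admissible models satisfy*
$$|y_v(x)-y_v(P_vx)|\le n^{-\kappa}\|x\| .$$
*Moreover, for all but $C\log^3 n$ vertices $u$, every admissible model has $\mathbb E_x(y_v-x_u)^2\ge0.99$ on standard Gaussian features.*

The constant prediction $0$ has error $1$. So no training can teach $v$ to copy the feature of a typical vertex.

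**Over-squashing.** The sensitivity of the signal can be determined for all pairs of vertices at once.

**Theorem 2.5.** *Let $\kappa\ge2$. With probability at least $1-1/n$, all vertices $u,v$ of $\mathcal T_n$ at distance $d\ge1$ satisfy*
$$\frac{c}{d^2\log^3 n}\le\max_{0\le t\le n^\kappa}\left|\frac{\partial X_v(t)}{\partial x_u}\right|\le\frac{C\log^3 n}{d^2}.$$

The lower bound is a diffusion estimate in the style of Barlow & Kumagai. The upper bound says that within polynomial time, no focusing of the wave improves on it by more than logarithms.

## 3 Comparisons

### 3.1 Waves on a Path

A path has eigenvalue gaps at least $cn^{-2}$, and its unit eigenvectors have magnitude at least $cn^{-3/2}$ at an endpoint. The argument of Appendix C.3 then gives $r_v(n^\kappa,n^{-\kappa})=n$ at that endpoint, for a large absolute $\kappa$. On the two-sided infinite path, the sensitivity is the Bessel function $J_{2d}(2t)$, whose maximum is of order $d^{-1/3}$.

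### 3.2 Heat on Any Graph

Replace $a_v(t)$ by $e^{-tL}e_v$. The nonzero spectrum lies in $[n^{-2},n]$, which is covered by $O(\log n)$ intervals $[b,2b)$. Since $|e^{-t\lambda}|\le1$ on the right half-plane, its Taylor polynomial of degree $k$ at $3b/2$ has error $O(3^{-k})$ on such an interval, uniformly in $t$. Hence the audible dimension of heat is $O(\log^2 n)$. Bounds of this kind are classical; see Beckermann & Townsend (2017).

**Discussion.** Heat is limited by its filters, whatever the graph. The wave filters are rich enough to resolve a whole path, so the limit in Theorem 2.2 comes from reflection at the irregular side branches of the tree.

## 4 Conclusion

At polynomial time and precision, a typical vertex of a typical tree hears $\Theta(\log^3 n)$ linear measurements of the features. Separating propagation from processing therefore does not remove over-squashing on these graphs. Pairwise sensitivities do not reveal the obstruction: every feature has inverse-polynomial influence on $v$, yet almost none can be recovered there. The results are asymptotic and concern uniform labelled trees with the combinatorial Laplacian. They make no numerical prediction for small molecules.

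## A Preliminaries

Write $\operatorname{ht}(D)$ for the number of generations of a rooted tree $D$. A ball $B=B(v,R)$ is regarded as a tree with its own Laplacian $L_B$, and vectors on it are extended by zero. Put
$$\mathcal E(f)=\langle f,Lf\rangle,\qquad G(u,v;z)=(L-z)^{-1}_{uv},\qquad \mu_u(S)=\|1_S(L)e_u\|^2 .$$
The *decorations* of a path $x_0,\dots,x_d$ in a tree are the components left after deleting the edges of the path, rooted at the $x_i$.

### A.1 Random trees

Let $\mathcal T$ be the Galton–Watson tree with Poisson(1) offspring. We use four known facts. For (F1), (F2) and the second half of (F3), see Addario-Berry et al. (2013). The first half of (F3) is Kolmogorov's estimate. Fact (F4) is due to Luczak & Winkler (2004); see Lyons et al. (2008, Theorem 2.1).

**(F1)** Rooted at a fixed vertex, $\mathcal T_n$ has the law of $\mathcal T$ given $|\mathcal T|=n$. The total size of $Z$ independent copies of $\mathcal T$ equals $m$ with probability $\frac Zm\mathbb P(\mathrm{Poi}(m)=m-Z)$. Thus $\mathbb P(|\mathcal T|=m)\asymp m^{-3/2}$, and upper bounds on expectations of nonnegative variables pass from $\mathcal T$ to $\mathcal T_n$ at the cost of a factor $Cn^{3/2}$.

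**(F2)** For $F\ge0$, the expected sum of $F(\mathcal T,u)$ over the vertices $u$ of depth $d$ equals $\mathbb EF(\mathcal T',x_d)$. Here $\mathcal T'$ is a path $x_0,\dots,x_d$, rooted at $x_0$ and decorated with independent copies of $\mathcal T$.

**(F3)** $\mathbb P(\operatorname{ht}(\mathcal T)>\ell)\le C/\ell$ and $\mathbb P(\operatorname{ht}(\mathcal T_m)>t)\le Ce^{-ct^2/m}$.

**(F4)** The rooted trees $\mathcal T_m$ can be coupled so that $\mathcal T_1\subset\mathcal T_2\subset\cdots$.

Fix an integer $\gamma$ with $\mathbb P(\operatorname{ht}(\mathcal T_{2\ell^2})\le\gamma\ell)\ge1/2$ for all integers $\ell\ge1$. Call $D$ *$\ell$-heavy* if $\ell^2<|D|\le2\ell^2$ and $\operatorname{ht}(D)\le\gamma\ell$.

Condition the sequence in (F4) on $\operatorname{ht}(\mathcal T_{2\ell^2})\le\gamma\ell$, and take its $m$-th term, with $m$ an independent uniform integer in $(\ell^2,2\ell^2]$. This defines a law $\nu_\ell$ on $\ell$-heavy trees. By (F1),
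$$\operatorname{Law}(\mathcal T)\ge(c_0/\ell)\,\nu_\ell .\tag{1}$$

**Lemma A.1.** *Fix $M,\delta>0$. For large $\ell$, any $k\le M\ell$ independent copies of $\mathcal T$ have total size at most $\delta\ell^2$ and heights at most $\ell$ with probability at least $c(M,\delta)>0$.*

*Proof.* Condition each copy on having size at most $\theta\ell^2$ and height at most $\ell$. This event has probability at least $(1-C_\theta/\ell)^{M\ell}$. The conditional mean of the total size is at most $CM\sqrt\theta\,\ell^2$. Choose $\theta$ small and apply Markov's inequality. ∎

**Lemma A.2.** *With probability at least $1-n^{-2}$, the following hold in $\mathcal T_n$ for every root $v$ and all integers $\ell,R\ge1$.*

*(a) $\sum_u(1+d(u,v))^{-2}\le C\log n$. In particular, $|B(v,R)|\le CR^2\log n$.*

*(b) For some residue class modulo $\ell$, at most $C(|B(v,R)|/\ell^2+\log n)$ vertices of $B(v,R)$ have their depth in that class and have a descendant $\ell$ generations below them.*

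*(c) If some vertex has depth $R$, then $|B(v,2R)|\ge cR^2/\log^2n$.*

*Proof.* Only $\ell,R\le n$ matter. By (F1) and a union bound, it suffices to obtain failure probability $O(n^{-10})$ in $\mathcal T$ for each choice of the parameters.

(a) Let $b_k=\log\mathbb E\exp\big(\frac14\sum_u(k+2+\operatorname{depth}u)^{-2}\big)$. Then
$$b_k=\tfrac14(k+2)^{-2}+e^{b_{k+1}}-1 .$$
Truncate the sums where $k+\operatorname{depth}u$ exceeds a large bound. Backward induction with $e^b-1\le b+b^2$ gives $b_k\le\frac1{2(k+1)}$. Remove the truncation by monotone convergence and apply Markov's inequality.

(b) Let $Z_k$ be the size of generation $k$, and let $S_k$ count its members with a descendant $\ell$ generations below. Given the tree up to depth $k$, the variable $S_k$ is $\mathrm{Bin}(Z_k,p)$ with $p\le C/\ell$. It is determined by the tree up to depth $k+\ell$. Summing over $k\le R$ in one residue class, we get $\mathbb E\exp\sum(S_k-2pZ_k)\le1$. So $\sum S_k\le2p\sum Z_k+10\log n$ except with probability $n^{-10}$. Some class has $\sum Z_k\le|B(v,R)|/\ell$.

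(c) Put $\ell=\lfloor c'R/\log n\rfloor$ with $c'$ small. If $\ell=0$, the claim is trivial. Otherwise, by (F2) and (1), the expected number of paths from the root to depth $R$ with no $\ell$-heavy decoration is at most $(1-c_0/\ell)^R\le n^{-10}$. A heavy decoration of such a path lies in $B(v,2R)$. ∎

### A.2 Eliminating a decoration

Let $D$ have root $o$, and let $K_D$ be $L_D$ with row and column $o$ deleted. The $(x,y)$ entry of $K_D^{-1}$ is the depth of the last common ancestor of $x$ and $y$. Hence
$$\|K_D^{-1}\|\le\operatorname{tr}K_D^{-1}=\sum_x d(o,x)\le|D|\operatorname{ht}(D).\tag{2}$$
Let $V_D(z)$ be the Schur complement of $L_D-z$ at $o$. Since $K_D\mathbf 1$ is the indicator of the children of $o$,
$$V_D(z)=-z-z\langle\mathbf 1,(1-zK_D^{-1})^{-1}\mathbf 1\rangle=-\int\frac{z}{1-zt}\,d\sigma_D(t).\tag{3}$$
Here $\sigma_D$ is a positive measure of mass $|D|$ on $[0,|D|\operatorname{ht}(D)]$.

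For $s>0$, we have $V_D(-s)=\min\{\mathcal E(f)+s\|f\|^2:f(o)=1\}\le s|D|$. Mark the vertices of depth in $[1,\ell]$ that have a descendant of depth $3\ell$, and let $N_\ell$ be their number. Let $f$ start at $1$ and drop by $1/\ell$ on entering each marked vertex. Then $0\le f\le1$, and $f$ vanishes from depth $3\ell$ on. Therefore
$$V_D(-s)\le N_\ell/\ell^2+s|B(o,3\ell)| .\tag{4}$$

Finally, let $S\subseteq B(u,R)$. Averaging $f(u)^2\le2f(x)^2+2R\,\mathcal E(f)$ over $x\in S$ gives the first inequality below. The second follows by taking $f=1_{[0,\lambda]}(L)e_u$.
$$f(u)^2\le\frac{2\|f\|^2}{|S|}+2R\,\mathcal E(f),\qquad\mu_u([0,\lambda])\le\frac2{|S|}+2R\lambda .\tag{5}$$

## B Proof of Theorem 2.2

We bound the resolvent uniformly in the energy, replace the tree by one ball for each frequency band, and count eigenvalues in these balls. The first step uses the unitary-representation method of Furstenberg (1963), as in Shubin et al. (1998), together with a ping-pong argument.

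### B.1 A resolvent estimate

Let $SL_2(\mathbb C)$ act unitarily on $L^2(\mathbb C^2)$ by $\pi(g)f=f\circ g^{-1}$. Put
$$U=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad Q(\alpha)=\begin{pmatrix}1&0\\\alpha&1\end{pmatrix}.$$

**Lemma B.1.** *Let $g\in SL_2(\mathbb C)$ have upper right entry $b\ne0$. Let $\alpha,\beta$ be independent complex random variables, each lying in any given open disc of radius $1/|b|$ with probability at most $1/5$. Then $\|\mathbb E\,\pi(Q(\beta)gQ(\alpha))\|\le2/\sqrt5$.*

*Proof.* For $w\in\mathbb C^2$, let $x$ and $y$ be the first coordinates of $w$ and $gw$. Then $Q(\alpha)$ acts by $(x,y)\mapsto(x,y+b\alpha x)$, and $Q'(\beta)=g^{-1}Q(\beta)g$ acts by $(x,y)\mapsto(x-b\beta y,y)$. Let $\Omega=\{|y|<|x|\}$. The event $Q(\alpha)w\in\Omega$ confines $\alpha$ to an open disc of radius $1/|b|$, so
$$\|1_\Omega\,\mathbb E\pi(Q(\alpha))f\|^2\le\int|f(w)|^2\,\mathbb P(Q(\alpha)w\in\Omega)\,dw\le\tfrac15\|f\|^2 .$$
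The same argument for the adjoint gives $\|\mathbb E\pi(Q'(\beta))1_{\Omega^c}\|\le1/\sqrt5$. Insert $1_\Omega+1_{\Omega^c}$ between the two averaged operators. ∎

**Lemma B.2.** *For $\eta=\operatorname{Im}z>0$ and $R\ge1$, the tree $\mathcal T_n$ satisfies*
$$\mathbb E\max_{u:\,d(u,v)\ge R}|G(u,v;z)|^4\le Cn^{5/2}\eta^{-8}\exp\big(-cR\min(1,|z|^{1/3})\big).$$

*Proof.* Let $v=x_0,\dots,x_d=u$ be a path with decorations $D_i$. Put $V_i=V_{D_i}(z)$ and $A_i=UQ(V_i)$. If $(L-z)\psi=0$ on $D_i$ and $0<i<d$, then the values $\psi_i=\psi(x_i)$ satisfy
$$\psi_{i+1}-2\psi_i+\psi_{i-1}=V_i\psi_i .\tag{6}$$
Equivalently, $A_i$ maps $(\psi_i,\psi_i-\psi_{i-1})$ to $(\psi_{i+1},\psi_{i+1}-\psi_i)$.

Let $F_i$ be the matrix whose columns are these vectors for $\psi=G(\cdot,v;z)$ and $\psi=G(\cdot,u;z)$. Then $\|F_i\|^2\le10\eta^{-2}$, and $\Pi F_1=F_d$ for $\Pi=A_{d-1}\cdots A_1$. The quantity $(1+V_0)\psi_0-\psi_1$ equals $1$ for the first column and $0$ for the second, which gives $\det F_1=G(v,u;z)$. Multiplying $\Pi F_1=F_d$ by the adjugate of $F_1$, we obtain
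$$|G(u,v;z)|\,\|\Pi\|\le10\eta^{-2}.$$

Now let the $D_i$ be independent copies of $\mathcal T$, and put $\mathcal P=\mathbb E\pi(A_1)$. The normalized indicator $f$ of the unit ball of $\mathbb C^2$ satisfies $\langle\pi(g)f,f\rangle\ge\|g\|^{-4}$. Hence $\mathbb E\|\Pi\|^{-4}\le\|\mathcal P^{d-1}\|$. By (F1), (F2) and summation over $R\le d\le n$, it suffices to prove
$$\|\mathcal P^m\|\le1-c\quad\text{for some }m\le C\max(1,|z|^{-1/3}).\tag{7}$$
Let $z_0$ be a small absolute constant.

*Case $|z|\ge z_0$.* A root with $k$ leaves attached has $V=-z-kz/(1-z)$, and $|z/(1-z)|\ge z_0/(1+z_0)$. For a suitable fixed $k$, the stars with $0,k,2k,3k,4k$ leaves therefore give five values at mutual distance at least $2$. The law of $(D_1,D_2)$ dominates a constant multiple of the uniform law on pairs of these stars. Lemma B.1 with $g=U$ bounds this part of the average, and the rest is an average of unitary operators. This proves (7) with $m=2$.

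*Case $|z|<z_0$.* Put
$$\ell=\lfloor(400\gamma|z|)^{-1/3}\rfloor,\qquad k=\lceil80/(|z|\ell^2)\rceil,\qquad m=2\ell+k .$$
Then $m\le M\ell$ for an absolute $M$, and $\ell$ is large by the choice of $z_0$. By (3), an $\ell$-heavy tree has $\big|V_D(z)+z|D|\big|\le|z|\ell^2/40$. Under $\nu_\ell$ the size is uniform, so a disc of radius $|z|\ell^2/40$ contains $V_D(z)$ with probability at most $1/10+\ell^{-2}\le1/5$.

For $1\le i\le\ell$ and $\ell+k<j\le m$, consider the following part of the law of $(D_1,\dots,D_m)$. The trees $D_i$ and $D_j$ are each drawn from $(c_0/\ell)\nu_\ell$. The others are restricted to the event of Lemma A.1 with $\delta=1/(6M)$. These $\ell^2$ parts have disjoint supports and total mass at least $c$.

In one such part, fix all trees except $D_i$ and $D_j$. By (3), the fixed trees satisfy $m\sum|V_r|\le2m|z|\delta\ell^2\le1/3$. We have
$$A_j\cdots A_i=UQ(V_j)\,g\,Q(V_i),\qquad g=A_{j-1}\cdots A_{i+1}U .$$
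The upper right entry $b$ of $g$ is $\psi_j$ for the solution of (6) with $\psi_i=0$ and $\psi_{i+1}=1$. This solution satisfies
$$\psi_t=(t-i)+\sum_{i<r<t}(t-r)V_r\psi_r .$$
It follows that $\max_{i\le t\le j}|\psi_t|\le\frac32(j-i)$, and then that $|b|\ge\frac12(j-i)\ge40/(|z|\ell^2)$. So Lemma B.1 applies in each part, and (7) follows. ∎

### B.2 One ball for each frequency band

Put $J=\lceil\log_2n\rceil$.

**Lemma B.3.** *For each $A>0$ there is $C_A\ge1$ such that, with $R_j=\lceil C_A2^j\log n\rceil$, the following holds with probability at least $1-n^{-2}$. For all $v$, all $0\le j\le J$, all $R\ge R_j$, and all $f$ supported in $[8^{-j-1},n+1]$,*
$$\|f(L)e_v-f(L_{B(v,R)})e_v\|\le n^{-A}\|f\|_{\rm Lip}.$$

*Proof.* Let $B=B(v,R)$, $\eta=n^{-2A}/64$, $z=E+i\eta$ and $\psi=(L-z)^{-1}e_v$. Let $M_j(E)$ be the maximum of $|\psi|$ at depths at least $R_j$. The vector $(L_B-z)\psi|_B-e_v$ comes only from edges leaving $B$, so its norm is at most $2nM_j(E)$. Therefore
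$$\|\psi-(L_B-z)^{-1}e_v\|\le3n\eta^{-1}M_j(E).$$
The Poisson integral $\frac1\pi\int f(E)\operatorname{Im}(\lambda-E-i\eta)^{-1}dE$ differs from $f(\lambda)$ by at most $2\sqrt\eta\,\|f\|_{\rm Lip}$. So the norm in the statement is at most
$$\|f\|_{\rm Lip}\Big(\tfrac12n^{-A}+n\eta^{-1}\int_{8^{-j-1}}^{n+1}M_j(E)\,dE\Big).$$
On this range $|z|^{1/3}\ge2^{-j-1}$. By Lemma B.2, a large $C_A$ makes $\mathbb EM_j(E)$ smaller than any prescribed power of $1/n$. Apply Markov's inequality and a union bound over $v$ and $j$. ∎

### B.3 Counting the modes

Take piecewise linear functions $\chi_0,\dots,\chi_J\ge0$ that sum to $1$ on $[8^{-J},n]$, an interval containing the nonzero spectrum. We choose $\chi_0$ supported in $[1/8,n+1]$, $\chi_j$ supported in $[8^{-j-1},8^{-j+1}]$ for $j\ge1$, and $\|\chi_j\|_{\rm Lip}\le Cn^3$.

Apply Lemma B.3 with $A=2\kappa+4$, and put $B_j=B(v,R_j)$. Let $W_v$ be spanned by $\mathbf 1$ and, for each $j$, the eigenvectors of $L_{B_j}$ with eigenvalue in the support of $\chi_j$. Then $(\chi_jf)(L_{B_j})e_v\in W_v$ for every $f$. Summing the errors over $j$ gives the required approximation.

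We claim that band $j$ contributes at most $C(4^{-j}|B_j|+\log n)$ dimensions. This is trivial for $j\le1$. For $j\ge2$, put $\ell=2^{j-2}$. Delete from $B_j$ the root and the vertices given by Lemma A.2(b). Every remaining component has fewer than $2\ell$ generations. Next, repeatedly delete a deepest vertex whose subtree within its component has more than $\ell^2$ vertices. After at most $|B_j|/\ell^2$ such deletions, all components have at most $\ell^2$ vertices.

Each component hangs from a deleted parent. Its principal submatrix in $L_{B_j}$ dominates $K_D$, where $D$ is the component with that parent added as root. By (2), its eigenvalues are at least $1/(2\ell^3)>8^{-j+1}$. By interlacing, the number of eigenvalues of $L_{B_j}$ in $[0,8^{-j+1}]$ is at most the number of deleted vertices. This proves the claim.

Finally, Lemma A.2(a) gives
$$\sum_j4^{-j}|B_j|=\sum_u\ \sum_{j:\,R_j\ge d(u,v)}4^{-j}\le C\log^2n\sum_u(1+d(u,v))^{-2}\le C\log^3n .$$
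Hence $\dim W_v\le C\log^3n$. ∎

## C Proof of Theorem 2.3

By symmetry and Markov's inequality, it suffices to prove the bound with probability $1-o(1)$ for a fixed $v$.

Let $\mathcal T_\infty$ be an infinite ray from $v$, decorated with independent copies $D_0,D_1,\dots$ of $\mathcal T$. Consider a possible ball $B$ of radius $R$ with $Z\ge1$ vertices at depth $R$. By (F2), its probability under $\mathcal T_\infty$ is $Z$ times its probability under $\mathcal T$. By (F1), the corresponding factor for $\mathcal T_n$ is
$$\frac{(Z/m)\,\mathbb P(\mathrm{Poi}(m)=m-Z)}{\mathbb P(|\mathcal T|=n)},\qquad m=n-|B|+Z .$$
By Stirling's formula, this is $(1+o(1))Z$ uniformly for $|B|\le n^{1/3}$. In $\mathcal T_\infty$ we have $\mathbb E|B|\le(R+1)^2$. So the balls of radius $\lfloor n^{1/7}\rfloor$ in $\mathcal T_n$ and $\mathcal T_\infty$ can be coupled to agree with probability $1-o(1)$. We work in $\mathcal T_\infty$ until Section C.3.

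### C.1 One scale

For a large integer $\ell$, put
$$R=\lceil\ell\log^2\ell\rceil,\qquad B=B(v,R),\qquad I=[\lambda_-,\lambda_+]=\Big[\frac{10^{-4}}{\gamma\ell^3},\frac1{8\gamma\ell^3}\Big].$$
Spectral measures now refer to $L_B$. Let $q$ be a large absolute constant, chosen below. Let $\mathcal A_\ell$ be the set of simple eigenvalues of $L_B$ in $I$ that lie at distance at least $\ell^{-4}$ from all other eigenvalues and whose unit eigenvector satisfies $|\phi(v)|\ge\ell^{-q-3}$.

Call $u$ a *resonator* if its depth is at most $2\ell\log\ell$ and its tree of descendants, including $u$, is $\ell$-heavy. Define
$$Y_\ell=\frac\ell\gamma\sum_{u\text{ resonator}}\mu_u(\mathcal A_\ell).$$
Let $\mathcal F_\ell$ be generated by the $D_i$ with $i\le\ell/\log\ell$, and let $H_\ell$ be the event that these trees have total size at most $\ell^2$.

**Lemma C.1.** *We have $Y_\ell\le|\mathcal A_\ell|$ and $\mathbb EY_\ell^2\le C\log^4\ell$. On $H_\ell$, we have $\mathbb E[Y_\ell\mid\mathcal F_\ell]\ge c\log^2\ell$.*

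The main idea is to tune a resonator by growing it one vertex at a time. This replaces the continuous random potential in the spectral averaging arguments of Wegner (1981) and Combes et al. (2009).

*Proof.* Let $u$ be a resonator with descendant tree $D$, and let $\phi$ be a unit eigenvector with eigenvalue $\lambda\in I$. By (2), $\lambda\|K_D^{-1}\|\le1/4$. On $D\setminus\{u\}$ we have $\phi=\phi(u)\sum_{k\ge0}\lambda^kK_D^{-k}\mathbf 1$, so $|\phi|\ge|\phi(u)|$ on $D$. Each vertex descends from at most $\gamma\ell$ resonators. Hence $\sum_u\ell^2\phi(u)^2\le\gamma\ell$, which gives $Y_\ell\le|\mathcal A_\ell|$.

For the same reason, there are at most $\gamma|B(v,3\ell\log\ell)|/\ell$ resonators. By (5), each has $\mu_u(I)\le3\ell^{-2}$. Thus $Y_\ell\le3|B(v,3\ell\log\ell)|/\ell^2$. Generation $k$ of $\mathcal T$ has mean size $1$ and second moment $k+1$. Independence of the decorations therefore gives $\mathbb E|B(v,t)|^2\le Ct^4$ for $t\ge1$, and the second claim follows.

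For the last claim, condition on $\mathcal F_\ell$ and assume $H_\ell$. Count only resonators at depth $d'$ inside $D_i$, where
$$\ell<i\le\ell\log\ell,\qquad\tfrac12\ell\log\ell<d'\le\ell\log\ell .$$
There are at least $c\ell^2\log^2\ell$ such pairs. Apply (F2) to $D_i$. This produces a path $v=x_0,\dots,x_d=u$ with $d=i+d'$. Its decorations are independent copies of $\mathcal T$, except that the first ones are fixed and the one at $x_i$ also carries the rest of the ray. By (1), we may give the last decoration $D$ the law $\nu_\ell$ at the cost of a factor $c_0/\ell$. It remains to prove, in this model, that
$$\mathbb E\,\mu_u(\mathcal A_\ell)\ge c\ell^{-2}.\tag{8}$$

Let $B'=B\setminus D$, let $K'$ be the principal submatrix of $L_B$ on $B'$, and put
$$\rho(z)=(K'-z)^{-1}_{v,x_{d-1}},\qquad s=\ell^{-3}.$$
These objects do not depend on $D$. Every eigenvector whose eigenvalue $\lambda$ is outside the spectrum of $K'$ satisfies $\phi(v)=\rho(\lambda)\phi(u)$.

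**Step 1: a good environment.** With probability at least $c$, the following hold for an absolute constant $q_1$.

- **(E1)** The $k=72\gamma\ell$ decorations preceding $u$ have total size at most $\ell^2$, and one of the $\ell$ decorations preceding those is $10\ell$-heavy.
- **(E2)** $|B'|\le\ell^2\log^5\ell$.
- **(E3)** $\rho(-s)\ge\ell^{-q_1}$.

By Lemma A.1 and (1), (E1) has probability at least some $c_1>0$. Since $\mathbb E|B'|\le CR^2$, (E2) has probability $1-o(1)$.

For (E3), let $V_t>0$ be the value at $-s$ of the Schur complement of the decoration of $x_t$ in $B$. Solve (6) from $\psi_{-1}=\psi_0=1$. Then $\rho(-s)=1/\psi_d$. In step $t$, the quantity $\psi_t+\ell(\psi_t-\psi_{t-1})$ grows by a factor at most $(1+1/\ell)(1+\ell V_t)$. Hence
$$-\log\rho(-s)\le d/\ell+\sum_{t<d}\log(1+\ell V_t).$$
The fixed decorations contribute at most $\ell\cdot s\ell^2=1$ to the sum. On (E2), the one at $x_i$ contributes at most $\log(1+\ell)$. For the others, $\mathbb EN_\ell\le C$ by (F3), so (4) gives $\mathbb EV_t\le C\ell^{-2}$. Their total contribution has mean at most $C\log\ell$. For large $q_1$, the probability that (E2) holds and (E3) fails is therefore at most $c_1/2$.

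Fix an environment satisfying (E1)–(E3). Also fix a nested sequence of heavy trees $D^{(m)}$, $\ell^2<m\le2\ell^2$, from the definition of $\nu_\ell$. A superscript $(m)$ refers to the choice $D=D^{(m)}$. To prove (8), it suffices to show
$$\sum_m\mu_u^{(m)}(\mathcal A_\ell^{(m)})\ge1/50 .\tag{9}$$

**Step 2: the resonator has spectral mass in $I$.** Let $f=1$ on $D$, let $f=1-t/k$ on the decoration of $x_{d-t}$ for $1\le t\le k$, and let $f=0$ elsewhere. Then $\|f\|^2\le3\ell^2$ and $\mathcal E(f)=1/k$.

Let $f_+$ be the spectral part of $f$ above $\lambda_+$. By (5) with $S=D$,
$$f_+(u)^2\le\frac{2}{k\lambda_+\ell^2}+\frac{2\gamma\ell}k=\frac14 .$$
So $(f-f_+)(u)\ge1/2$, and Cauchy–Schwarz gives $\mu_u([0,\lambda_+])\ge1/(12\ell^2)$.

The $10\ell$-heavy decoration lies within distance $83\gamma\ell$ of $u$. By (5),
$$\mu_u([0,\lambda_-])\le\frac1{50\ell^2}+166\gamma\ell\lambda_-\le\frac1{24\ell^2}.$$
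Both bounds hold for every $m$, so
$$\sum_m\mu^{(m)}_u(I)\ge1/24.\tag{10}$$

**Step 3: growing the resonator spreads this mass.** Divide $I$ into $\ell^2$ equal cells of length $2\eta\asymp\ell^{-5}$. We claim that every union $S$ of cells satisfies
$$\sum_m\mu_u^{(m)}(S)\le C\ell^3\operatorname{Leb}(S).\tag{11}$$
Let $\lambda$ be the centre of a cell and put $z=\lambda+i\eta$. By Schur complementation,
$$G^{(m)}(u,u;z)=\big(\Sigma+V^{(m)}(z)\big)^{-1},$$
where $V^{(m)}=V_{D^{(m)}}$, and $\Sigma$ is independent of $m$ with $\operatorname{Im}\Sigma\le0$. By (3),
$$-\operatorname{Im}V^{(m)}(z)\asymp\ell^{-3},\qquad|V^{(m)}(z)-V^{(m)}(\lambda)|\le C\ell^{-3},\qquad V^{(m)}(\lambda)-V^{(m+1)}(\lambda)\ge\lambda .$$
For the last inequality, expand (3) in powers of $\lambda$ and note that $K_{D^{(m)}}^{-1}$ is a principal submatrix of the entrywise nonnegative matrix $K_{D^{(m+1)}}^{-1}$.

Write $\Sigma+V^{(m)}(z)=\alpha_m-i\beta_m$, and put $\beta=|\operatorname{Im}\Sigma|+\ell^{-3}$. Then $\beta_m\asymp\beta$, and any interval of length $\beta$ contains at most $C\ell^3\beta$ of the $\alpha_m$. Consequently,
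$$\sum_m\operatorname{Im}G^{(m)}(u,u;z)=\sum_m\frac{\beta_m}{\alpha_m^2+\beta_m^2}\le C\ell^3 .$$
The $\mu_u^{(m)}$-mass of the cell is at most $2\eta\operatorname{Im}G^{(m)}(u,u;z)$, so (11) follows.

**Step 4: most cells are transmitted to $v$.** By Cramer's rule on a tree,
$$\rho(z)=\det(K''-z)/\det(K'-z),$$
where $K''$ is $K'$ with the path deleted. Let $\mathcal Z$ be the multiset of eigenvalues of $K'$ and $K''$. They are positive, and (2) and (E2) give
$$\sum_{a\in\mathcal Z}1/a\le CR|B'|\le C\ell^3\log^7\ell .$$

Call a cell *near* if its distance to $\mathcal Z$ is less than $\ell^{-4}$. At most $C\log^7\ell$ points of $\mathcal Z$ lie below $\ell^{-3}$, so the near cells have total length $o(\ell^{-3})$. On any other cell, $|\lambda-a|^{-1}\le\ell/a$ for all $a\in\mathcal Z$. Hence $\log|\rho|$ varies there by at most $C\eta\ell^4\log^7\ell=o(1)$.

Call a cell that is not near *opaque* if $|\rho|<\ell^{-q}$ somewhere on it. Then $|\rho|<\ell^{-q+1}$ on the whole cell. We bound the length of the opaque cells by a form of the Thouless (1972) formula. The probability measure
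$$d\omega=\frac{\sqrt s\,d\lambda}{\pi\sqrt\lambda\,(\lambda+s)}\quad\text{on }(0,\infty)$$
is the law of the square of a Cauchy variable of scale $\sqrt s$. Therefore $\int\log|\lambda-a|\,d\omega=\log(a+s)$ for $a\ge0$, and (E3) gives
$$\int\log|\rho|\,d\omega=\log\rho(-s)\ge-q_1\log\ell .$$
Moreover, $|\rho(\lambda)|^{1/4}\le\sum_{a\in\mathcal Z}|\lambda-a|^{-1/4}$, and $\int|\lambda-a|^{-1/4}d\omega\le Cs^{-1/4}$ uniformly in $a$. Jensen's inequality and (E2) yield $\int\log^+|\rho|\,d\omega\le C\log\ell$. Thus $\int\log^-|\rho|\,d\omega\le C\log\ell$. The density of $\omega$ on $I$ is at least $c\ell^3$, so the opaque cells have total length at most $C\ell^{-3}/(q-1)$.

**Step 5: conclusion.** None of the constants above depends on $q$. By (11), we may fix $q$ so that the near and opaque cells contribute at most $1/100$ to (10). Eigenvectors with $|\phi(u)|<\ell^{-3}$ contribute at most $\ell^2\cdot C\ell^2\log^5\ell\cdot\ell^{-6}=o(1)$.

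Every remaining eigenvector has $|\phi(v)|\ge\ell^{-q-3}$. Its eigenvalue is at distance at least $\ell^{-4}$ from the spectrum of $K'\oplus K_D$, because the spectrum of $K_D$ lies in $[4\lambda_+,\infty)$. This direct sum is $L_B$ with $u$ deleted. By interlacing, the eigenvalue is simple and at distance at least $\ell^{-4}$ from all others. It therefore belongs to $\mathcal A_\ell$, which proves (9). ∎

### C.2 Adding the scales

Put $\theta=\min\{1/8,\kappa/(2q+22)\}$, and let $\ell$ range over the powers of $16$ in $[n^{\theta/2},n^\theta]$. There are $\Theta(\log n)$ such scales. Their windows $I$ remain disjoint when each is enlarged by $\ell^{-4}$.

Since $\mathbb E\min(|\mathcal T|,\ell^2)\le C\ell$, we have $\mathbb P(H_\ell^c)\le C/\log\ell$. So with probability $1-o(1)$, at least half of the events $H_\ell$ hold, and then
$$\sum_\ell\mathbb E[Y_\ell\mid\mathcal F_\ell]\ge c\log^3n .$$

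Let $\Delta_\ell=Y_\ell-\mathbb E[Y_\ell\mid\mathcal F_\ell]$. If $\lceil\ell'\log^2\ell'\rceil\le\ell/\log\ell$, then $\Delta_{\ell'}$ is $\mathcal F_\ell$-measurable and hence orthogonal to $\Delta_\ell$. Each $\Delta_\ell$ is thus correlated with only $O(\log\log n)$ others. Lemma C.1 gives
$$\mathbb E\Big(\sum_\ell\Delta_\ell\Big)^2\le C\log^5n\,\log\log n=o(\log^6n).$$
By Chebyshev's inequality, $\sum_\ell|\mathcal A_\ell|\ge c\log^3n$ with probability $1-o(1)$. By the coupling, the same holds in $\mathcal T_n$.

### C.3 From modes to the signal

For each $\lambda\in\mathcal A_\ell$, take a smooth bump $f_\lambda$ with $f_\lambda(\lambda)=1$, supported within $\ell^{-4}/3$ of $\lambda$, whose first two derivatives are $O(\ell^4)$ and $O(\ell^8)$. Then $\|f_\lambda(L_B)e_v\|\ge\ell^{-q-3}$.

Apply Lemma B.3 with $A=\kappa$ and a suitable $j$ with $2^j\asymp\ell$. This is allowed because $R\ge\ell\log^2\ell\gg\ell\log n$. We obtain
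$$\|f_\lambda(L)e_v\|\ge\tfrac12\ell^{-q-3}.$$
These vectors are orthogonal, since the bumps have disjoint supports.

Fourier inversion of $w\mapsto f_\lambda(w^2)$ gives
$$f_\lambda(L)e_v=\int_0^\infty g(t)\,a_v(t)\,dt,\qquad|g(t)|\le\frac{C\ell^8}{1+t^2}.$$
Suppose $W$ is within $n^{-\kappa}$ of $a_v(t)$ for all $t\le n^\kappa$. Since $\|a_v(t)\|\le1$ for all $t$, each normalized vector $f_\lambda(L)e_v$ is within $C\ell^{q+11}n^{-\kappa}=o(1)$ of $W$.

If $k$ orthonormal vectors lie within $\delta$ of $W$, the trace of the projection onto $W$ is at least $k(1-\delta^2)$. Hence $\dim W\ge c\log^3n$. ∎

## D Proof of Corollary 2.4

The encoder gives $X^i=p_i(L)x$, where
$$p_i(\lambda)=\frac{\cos((i+\frac12)\vartheta)}{\cos(\vartheta/2)},\qquad\cos\vartheta=1-\frac{h^2\lambda}2 .$$
This polynomial has degree $i$ and is bounded by $2i+1$ on $[0,4/h^2]$. Since $h^2\le4/\|L\|\le2$, Markov's polynomial inequality bounds its derivative there by $i^2(2i+1)$. Extend it by constants outside this interval, and apply Theorem 2.2 with $4\kappa$. If $P_v$ projects onto $W_v$, then replacing $x$ by $P_vx$ changes each $X^i_v$ by at most $n^{-4\kappa}\|x\|$. This proves the first claim.

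For Gaussian $x$, the conditional variance of $x_u$ given $P_vx$ is $1-\|P_ve_u\|^2$. Since $\sum_u\|P_ve_u\|^2=\operatorname{rank}P_v$, this variance is at least $0.995$ for all but $200\operatorname{rank}P_v$ vertices. The second claim follows because $n^{-2\kappa}\mathbb E\|x\|^2\to0$. ∎

## E Proof of Theorem 2.5

Work on the events of Lemmas A.2 and B.3, with $A=2\kappa+6$. The derivative in question is $f(L)_{uv}$ for $f(\lambda)=\cos(t\sqrt\lambda)$.

**Upper bound.** If $d\le R_0$, the bound follows from $|f(L)_{uv}|\le1$. Otherwise, let $j$ be the largest index with $R_j<d$, so that $8^{-j}\le C\log^3n/d^3$. For $i\le j$, the ball $B(v,R_i)$ does not contain $u$. By Lemma B.3, the filters $\chi_if$ with $i\le j$ contribute at most $n^{-2}$ in total.

The rest of $f$ is bounded by $1$ and vanishes on the spectrum above $8^{-j}$. By Cauchy–Schwarz, it contributes at most
$$\big(\mu_u([0,8^{-j}])\,\mu_v([0,8^{-j}])\big)^{1/2}.$$
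By (5) and Lemma A.2(c), both measures are at most $C\log^2n/d^2+4d\cdot8^{-j}\le C\log^3n/d^2$.

**Lower bound.** Root the tree at $v$. Put $\ell=\lceil C_1d\log n\rceil$ and $s=c_2/(d^3\log^3n)$. Lemma A.2(a) and (b), with $R=2\ell$, give a generation in $[\ell,2\ell)$ that contains at most $C\log n$ ancestors of generation $3\ell$. Thus $N_\ell\le C\ell\log n$. Choose $C_1$ large and then $c_2$ small. By (4) and Lemma A.2(a),
$$G(v,v;-s)^{-1}=V_{\mathcal T_n}(-s)\le\frac{C\log n}\ell+Cs\ell^2\log n\le\frac1{2d}.$$

The vector $g=s(L+s)^{-1}e_v$ is nonnegative and sums to $1$. Summing its equation over the descendant tree of a vertex shows that $g$ drops by at most $s$ along each edge. Hence $g(u)\ge2sd-sd=c_2/(d^2\log^3n)$. Finally,
$$g(u)=\int_0^\infty\sqrt s\,e^{-t\sqrt s}\,\frac{\partial X_v(t)}{\partial x_u}\,dt .$$
The weight is a probability density, and the times $t>n^2$ contribute at most $e^{-n^2\sqrt s}=o(sd)$. So the derivative is at least $sd/2$ at some time $t\le n^2$. ∎
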